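\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pool}{\mathrm{Pool}}

\title{\textbf{The Price of Near-Unanimity in Sample Compression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai et al.\ (2026) compress every sample from a class of VC dimension $d$ to $\widetilde O(d^2)$ examples, from which they reconstruct a weighted vote of concepts in the class. With $\widetilde O(d^2/\eps)$ examples, their argument makes the dissenting weight at most $\eps$ at every sample point.

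We prove that this dependence on $\eps$ is optimal up to logarithmic factors, whatever the scheme and however much finite side information it uses. For all small $\eps\ge 2^{-\sqrt d}$, some class of VC dimension $d$ requires $\Omega\bigl(d/(\eps\log(d/\eps))\bigr)$ examples. A bound of $\eps^{-1+\eta}$ persists down to exponentially small $\eps$. The lower bound that follows from earlier work is logarithmic in $1/\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A vote reports two things: which side won, and by how much. In learning, the second number is the margin. It is the basis of a standard explanation for the success of ensembles~\cite{SFBL98}, and it measures how well a single voter, drawn at random, can stand in for the whole electorate. We ask how much of the data must be remembered in order to rebuild a vote that is almost unanimous.

The framework is the sample compression of Littlestone and Warmuth~\cite{LW86}. Let $\cC\subseteq\{0,1\}^{\mathcal X}$. A \emph{voting scheme of size $(k,b)$ and error $\eps$} for $\cC$ is a pair of maps. The compressor takes a finite sample $S$ labeled by a member of $\cC$, and keeps at most $k$ of its examples and a string of at most $b$ bits. The reconstructor turns this message into a finitely supported distribution $\nu$ on $\cC$ such that
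\begin{equation}\label{eq:vote}
 \Pr_{h\sim\nu}[h(x)\ne y]\le\eps\qquad\text{for all }(x,y)\in S.
\end{equation}
Let $k^*(d,\eps)$ be the least $k$ such that every class of VC dimension at most $d$ has such a scheme for some finite $b$. Logarithms are to base $2$.

\paragraph{Majorities are cheap, unanimity is not.}
When $\eps<1/2$, the majority of $\nu$ fits the sample, so a voting scheme is a compression scheme in the usual sense. The exponential-size scheme of Moran and Yehudayoff~\cite{MY16} has this form. So does the recent scheme of Cai et al.~\cite{Cai26}, whose central step is to establish~\eqref{eq:vote} with $\eps=1/4$ and $O(d^2\log^2d)$ examples. At $\eps=0$, any one voter fits the sample, and we arrive at proper compression. There the optimal size is $2^{\Theta(d)}$, by the upper bound of Chernikov~\cite{Che26} and the lower bound of Hanneke and Shaeiri~\cite{HS26a}.

\paragraph{Between the two extremes.}
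Running the argument of Cai et al.\ with a smaller error budget (Appendix~\ref{app:upper}) gives
\begin{equation}\label{eq:upper}
 k^*(d,\eps)=O\Bigl(\frac{d^2\log^2(d/\eps)}{\eps}\Bigr).
\end{equation}
One might hope to improve the factor $1/\eps$ substantially. With $k$ examples the reconstructor already obtains up to $(k+1)^d$ voters, which leaves ample room to spread their mistakes thinly. Moreover, the compressor chooses which examples to keep, so the statistical lower bound for learning from random examples does not apply. The construction of~\cite{HS26a} does not exclude such an improvement either. Its samples have about $4^k$ points, and it forces an error only of order $4^{-k}$.

We show that the hope is false.

\begin{theorem}[Main Theorem]\label{thm:main}
There is a constant $c>0$ such that for all sufficiently large $d$ and all $2^{-\sqrt d}\le\eps\le c$,
\[
 k^*(d,\eps)\ \ge\ \frac{c\,d}{\eps\log(d/\eps)} .
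\]
Moreover, for every $\eta\in(0,1)$ there is $c_\eta>0$ such that $k^*(d,\eps)\ge\eps^{-1+\eta}$ whenever $2^{-c_\eta d}\le\eps\le c_\eta$.
\end{theorem}

\begin{remark}
We record what the theorem does and does not settle.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=1pt]
\item \textbf{The exponent is one.} Together with~\eqref{eq:upper}, the theorem gives $k^*(d,\eps)=\eps^{-1+o(1)}$ whenever $\log d\ll\log(1/\eps)\ll d$. This law cannot extend beyond $\log(1/\eps)=O(d)$, because $k^*(d,0)=2^{O(d)}$.
\item \textbf{Finite classes and short samples.} For each fixed $b$ the hard class can be taken finite. The hard samples have length polynomial in $d/\eps$, and all their labels are $0$.
\item \textbf{The dependence on $d$.} A factor of about $d$ separates the two bounds. We prove nothing new at constant $\eps$, and the conjecture that $O(d)$ examples suffice for consistency~\cite{FW95} is unaffected.
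\end{enumerate}
\end{remark}

\subsection{Proof Overview}

We follow the architecture of~\cite{HS26a}. A domain point is a \emph{test}, which \emph{rejects} the concepts that label it $1$. The hard sample is a random list of tests, one in each of a fixed set of slots, all labeled $0$. The class is built in rounds. Each round appends a coordinate $z$ to every concept, hides a value $a$ for that coordinate, and adds a block of \emph{private} slots whose tests know $a$. A concept with $z\ne a$ is rejected by exactly one private test. No $k$ tests reveal all the hidden values, so every concept that the reconstructor can find errs somewhere.

That suffices for proper compression. A vote, however, can spread its mistakes over the private slots, and there are far more than $k$ of them. We must force the mistakes into a small set.

\paragraph{Public slots.}
We add $2w$ tracks of \emph{public} slots, which are reused in every round. In the main range of parameters there are only $O(k)$ public slots. Each way of being rejected privately is a \emph{case}, and each case has a committee of $w$ public slots that are meant to reject as well. The reconstructor may be able to silence the committee members that it holds. But $k$ slots control only a few committees, and for those few cases we fall back on the private rejections. Every voter therefore errs either on $w/2$ public slots or on one of a few private slots. Averaging gives an error of order $w/k$.

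\paragraph{Keeping the VC dimension small.}
The dimension will be $O(w\log k)$, and for this we allow only one rejection per track. Two obstacles arise. First, a committee member must stay silent if a rejection from an earlier round survives in its track, yet it must not learn the test responsible. We give it a secret checksum, which reveals nothing about the other tests and detects false descriptions of them. Second, a public test takes part in every round, so it cannot be told $a$. It sees only a coset containing $a$. Different tests might then perceive different cases and reject together. We prevent this by drawing $a$ from a finite group whose cosets are locally arranged like subtrees of a tree. The same tree drives the count of label patterns.

\subsection{Related Work}

\paragraph{Upper bounds.}
For unrestricted reconstruction, the logarithms in~\cite{Cai26} have since been removed by Y.~Huang, by W.~Huang and Lu, and by Li; see the account in~\cite{HS26a}. Zhou, Rong and Lin~\cite{ZRL26} obtain size $O(d\log\log|\mathcal X|)$ on finite domains. These bounds concern consistency and place no requirement on the margin.

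\paragraph{Lower bounds.}
The closest work is~\cite{HS26a}. From it we take the round-by-round construction, the single-rejection invariant, the candidates and default tests, and the names with three displays in Section~\ref{sec:names}. Our private track is a version of their construction with polynomially many slots. The public tracks, their checksums and the use of tree-like groups are the additions of this paper. In separate work, Hanneke and Shaeiri~\cite{HS26b} prove quadratic lower bounds for stable schemes and for reconstruction by the first consistent concept in a fixed order. Our reconstructor may choose its vote in any way.

\paragraph{Tools.}
The groups come from Otto's work in finite model theory~\cite{Ott12}. The checksums follow the idea of information checking, due to Rabin and Ben-Or~\cite{RB89}. We use a multilinear version so that the checks at any one slot form a class of bounded VC dimension.

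\section{Slots and the Reduction to Guessing}\label{sec:slots}

This section fixes the slots and reduces the lower bound to a statement about guessing one concept. Throughout, $k\ge2$ and $1\le w\le k$ are integers, and
\[
 J:=3k,\qquad K:=(10k)^7,\qquad M:=\Bigl\lceil \frac{22k}{w}\,(10k)^{18/w}\Bigr\rceil .
\]

\begin{definition}[Slots and Cases]
The slots are divided into \emph{tracks} $P_0,\dots,P_{2w}$. For $i\ge1$, track $P_i$ consists of $M$ \emph{public} slots. Track $P_0$ consists of \emph{private} slots and is divided into blocks $A_1,\dots,A_J$. Each block has one \emph{default} slot and three \emph{panels} of $K$ slots each. The total number of slots is $m=k^{O(1)}$.

A \emph{case} is a pair $(j,t)$ with $j\in[J]$ and $t\in A_1\cup\dots\cup A_{j-1}\cup\{\star\}$.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item If $t\ne\star$, the case has three \emph{judges}, one in each panel of $A_j$, and a \emph{committee} with one slot in each of $P_1,\dots,P_w$. Its \emph{fallback slots} are $t$ and the judges.
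\item If $t=\star$, its committee has one slot in each of $P_{w+1},\dots,P_{2w}$. Its only fallback slot is the default of $A_j$.
\end{itemize}
A set $T$ of slots is \emph{closed} if it contains $t$ whenever it contains two judges of a case $(j,t)$. It \emph{captures} a case if it contains more than half of its committee. Let $F(T)$ be the set of fallback slots of the cases that $T$ captures.
\end{definition}

\begin{lemma}[Choice of Judges and Committees]\label{lem:design}
The judges and committees can be chosen so that every set of at most $k$ slots lies in a closed set $T$ that is disjoint from some block and satisfies $|F(T)|\le8M$.
\end{lemma}

\begin{proof}
Make all choices uniformly and independently. There are $m_0\le12kK$ private slots. Suppose that the smallest closed superset of some $k$ private slots has at least $3k$ elements. Then $2k$ distinct slots can be added in turn, each because of two judges already present. Each step is described by one of at most $9k^2m_0$ choices, and each description holds with probability at most $K^{-2}$, independently for distinct added slots. So this event has probability at most
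\[
 m_0^k\,(9k^2m_0K^{-2})^{2k}\le(81\cdot12^3\,k^7/K)^k<1/2 .
\]
Outside it, the closure of any $k$ slots has fewer than $J$ private slots and thus misses a block. Taking the closure adds no public slot.

Now fix a set of at most $k$ public slots. It contains at most $k/M$ members of a given committee in expectation. By the Chernoff bound it captures a given case with probability at most $(2ek/(wM))^{w/2}\le2^{-w}(10k)^{-9}$. There are at most $Jm_0\le(10k)^9$ cases, so it captures $2M+1$ or more with probability at most $2^{-w(2M+1)}$. A union bound over at most $2^{2wM}$ sets gives failure probability at most $1/2$. Finally, each case has at most four fallback slots.
\end{proof}

Fix such a choice from now on.

\begin{definition}[Systems]
A \emph{system of depth $j$} consists of a finite set $\cH$ of concepts and a random \emph{list} with finitely many possible values. A list has one \emph{test} in each public slot and in each slot of $A_1\cup\dots\cup A_j$. A test is a piece of data that includes its slot and determines which concepts it \emph{rejects}. Write $R_L(h)$ for the set of slots whose tests in $L$ reject $h$. For every possible list $L$ we require:
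\begin{enumerate}[label=(S\arabic*),leftmargin=2.8em,itemsep=1pt]
\item $R_L(h)=\emptyset$ for some $h\in\cH$;
\item for every $h\in\cH$, the set $R_L(h)$ has at most one slot in each track.
\end{enumerate}
A concept $h$ \emph{evades} $T$ on $L$ if $R_L(h)$ is disjoint from $F(T)$ and has fewer than $w/2$ public slots. Let $\gamma(T)$ be the largest probability with which a randomized rule, shown only the tests whose slots lie in $T$, outputs a concept that evades $T$.
\end{definition}

A system defines a concept class on the set of all possible tests, with $h(x)=1$ when $x$ rejects $h$. By (S1), every possible list, labeled with zeros, is a realizable sample.

\begin{lemma}[From Guessing to Voting]\label{lem:reduction}
Suppose that a system of depth $J$ has $\gamma(T)\le2^{-m-b-2}$ for every closed set $T$ that misses a block. Then every voting scheme of size $(k,b)$ for its class has error at least $1/(24M)$.
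\end{lemma}

\begin{proof}
Extend the reconstructor arbitrarily to all messages. Fix a set $T_0$ of at most $k$ slots and a string $\sigma$, and let $T\supseteq T_0$ be given by Lemma~\ref{lem:design}. Applying the reconstructor to $\sigma$ and the tests in $T_0$, and then drawing a voter, is a guessing rule. Hence the voters that evade $T$ have expected weight at most $\gamma(T)$. There are at most $2^{m+b+1}$ pairs $(T_0,\sigma)$. So on some list the evading weight is at most $1/2$ for every pair, including the pair that the compressor selects.

Suppose that the resulting vote has error $\eps$. The voters rejected in $F(T)$ have weight at most $8M\eps$. The mean number of public rejections is at most $2wM\eps$, so the voters with at least $w/2$ of them have weight at most $4M\eps$. Thus $12M\eps\ge1/2$.
\end{proof}

\section{Constructing the Class via Iterated Extension}\label{sec:iterate}

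We build a system of depth $J$ one round at a time, tracking $\gamma$ and a count of patterns. Fix an integer $n\ge3$. For a given system, let $\Pi(r)$ be the largest number of distinct \emph{patterns}
\[
 \bigl(R_{L_1}(h),\dots,R_{L_r}(h)\bigr)
\]
that a set of at most $2^n$ concepts $h$ can produce on $r$ possible lists, repetitions allowed.

\begin{lemma}[Single-Round Extension]\label{lem:round}
Let $j\in[J]$, $q\ge2$ and $n\ge3$. From a system of depth $j-1$ with parameters $\gamma,\Pi$ one can construct a system of depth $j$ whose parameters $\gamma',\Pi'$ satisfy the following, where $C_1$ is an absolute constant.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.2em]
\item \textup{(\textbf{Guessing})} Every closed set $T$ has $\gamma'(T)\le\gamma(T)+3m/q$. If also $T\cap A_j=\emptyset$, then $\gamma'(T)\le3m/q$.
\item \textup{(\textbf{Counting})} If $\Pi(r)\le D(r-2)$ for all $3\le r\le n$, then $\Pi'(r)\le\bigl(D+(nm)^{C_1w}\bigr)(r-2)$ for all $3\le r\le n$.
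\end{enumerate}
\end{lemma}

We prove the lemma in Section~\ref{sec:round}. It yields the following general form of our bound.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_0\ge1$ with the following property. For all $k\ge2$ and $1\le w\le k$ there is a countable class of VC dimension at most $C_0w\log k$ for which every voting scheme of size $(k,b)$, with $b$ finite, has error at least
\[
 \frac{w}{552\,k}\,(10k)^{-18/w}.
\]
\end{theorem}

\begin{proof}
Since $w\le k$ and $m=k^{O(1)}$, we can choose $n=O(w\log k)$ with $n\bigl(1+J(nm)^{C_1w}\bigr)<2^n-1$. Start from the system of depth $0$ that has one concept and tests that reject nothing. Apply Lemma~\ref{lem:round} $J$ times with parameter $q$, and call the resulting class $\cC_q$. Its system has $\Pi(n)<2^n-1$, and $\gamma(T)\le3mJ/q$ for every closed $T$ that misses a block. Each test belongs to a possible list, so $\cC_q$ realizes fewer than $2^n-1$ labelings of any $n$ tests.

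Place the classes $\cC_q$, $q\ge2$, on disjoint domains, extend every concept by $1$ outside its own domain, and let $\cC$ be their union. A shattered set admits the all-zero labeling, so it lies in the domain of one $\cC_q$. On that domain the other classes add only the all-one labeling. Hence $\cC$ has VC dimension less than $n$.

Given a scheme of size $(k,b)$ for $\cC$, take $q\ge3mJ\,2^{m+b+2}$. On the lists of $\cC_q$, a voter outside $\cC_q$ errs everywhere, so replacing it by a member of $\cC_q$ increases no error. The argument of Lemma~\ref{lem:reduction}, which uses only these lists, gives error at least $1/(24M)$. Finally, $M\le(23k/w)(10k)^{18/w}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first bound put $\Lambda:=\log(d/\eps)$, $w:=\lfloor d/(C_0\Lambda)\rfloor$ and $k:=\lfloor cd/(\eps\Lambda)\rfloor$, with $c\le1$. For large $d$ we have $\Lambda\le2\sqrt d$, $k\ge w\ge d/(2C_0\Lambda)\ge2$, $\log k\le\Lambda$ and $\log(10k)\le2\Lambda$. The class of Theorem~\ref{thm:general} therefore has VC dimension at most $d$, and $(10k)^{18/w}\le2^{288C_0}$. Every scheme with $k$ examples has error at least $2^{-288C_0}\eps/(1104\,C_0c)$, which exceeds $\eps$ if $c$ is small enough.

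For the second bound put $w:=\lceil36/\eta\rceil$ and $k:=\lfloor\eps^{-1+\eta}\rfloor$. If $c_\eta$ is small enough, then $k\ge w$ and $C_0w\log k\le d$, and the error is at least $(552k)^{-1}(10k)^{-\eta/2}\ge\eps^{1-\eta/2}/2000>\eps$.
\end{proof}

\section{The Single-Round Extension}\label{sec:round}

Fix $j,q,n$ and a system of depth $j-1$ with concept set $\cH$. We call its concepts, slots, tests and lists \emph{old}. Sections~\ref{sec:names}--\ref{sec:tests} define the new system. Sections~\ref{sec:guess} and~\ref{sec:count} prove the two items of Lemma~\ref{lem:round}.

\subsection{Names, Displays and Seals}\label{sec:names}

Take a finite field $\F$ with $|\F|\ge q$, large enough to identify the possible tests in each old slot with distinct elements of $\F$. Each old slot will have a finite set of \emph{names}, disjoint from those of other slots, and each name will have a \emph{value} in $\F$. A name \emph{rejects} $h\in\cH$ if its value is a test of that slot that rejects $h$. Given an old list, we \emph{assign} to each slot a random name whose value is the test $\xi$ in that slot. All draws below are independent given the old list.

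\paragraph{Private slots.}
Here we use the device of~\cite{HS26a}, with a slightly different distribution. Let $\ell:=q^2|\F|$. For $u,v\in\F^\ell$ and $p\in[\ell]$, the name
\[
 e_p(u,v):=(p,\ v_1,\dots,v_p,\ u_p,\dots,u_\ell)
\]
has \emph{position} $p$ and value $u_p+v_p$. Draw $p$ uniformly, draw $(u,v)$ uniformly subject to $u_p+v_p=\xi$, and assign $e_p$. The three \emph{displays} of the slot are the sets of names
\[
 D_1:=\{e_i:i<p\},\qquad D_2:=\{e_i:i>p\},\qquad D_3:=\{\text{names of this slot other than }e_1,\dots,e_\ell\}.
\]
They partition the unassigned names of the slot.

\begin{claim}\label{clm:display}
Changing $\xi$ changes the law of any one display by at most $1/q$ in total variation.
\end{claim}

\begin{proof}
The display $D_1$ is a function of $(p,u,v_{<p})$, and $D_2$ is a function of $(p,v,u_{>p})$. The laws of these tuples do not depend on $\xi$. The display $D_3$ is a function of $(u,v)$, whose density relative to the uniform law is $(|\F|/\ell)\,|\{i:u_i+v_i=\xi\}|$. Under the uniform law this density has mean $1$ and variance at most $|\F|/\ell=q^{-2}$. So $(u,v)$ is within $1/(2q)$ of uniform for every $\xi$.
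\end{proof}

\paragraph{Public slots.}
A name of a slot $x\in P_i$ is a multilinear polynomial over $\F$ in the variables $(X_y)_{y\in P_i}$. Its value is the coefficient of $\prod_{y\in P_i}X_y$. Assign to $x$ a uniform polynomial $\pi_x$ of value $\xi$. Each $y\in P_i$ also receives a uniform \emph{key} $\theta_y\in\F$. The \emph{seal} of $y$ consists of $\theta_y$ and the restrictions $\pi_x|_{X_y=\theta_y}$ for all $x\in P_i$. A name $\pi$ of a slot $x\in P_i$ \emph{passes} this seal if $\pi$ and $\pi_x$ have the same restriction to $X_y=\theta_y$.

\begin{claim}\label{clm:seal}
Assigned names pass every seal of their track. Two distinct names of a slot have the same restriction to $X_y=\theta$ for at most one $\theta$. Given the keys and the other names, the joint law of all the restrictions $\pi_x|_{X_y=\theta_y}$, $y\in P_i$, does not depend on the value of $\pi_x$.
\end{claim}

\begin{proof}
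The first statement is the definition. The second holds because the difference of the two names has degree at most one in $X_y$. For the third, adding $\lambda\prod_{y\in P_i}(X_y-\theta_y)$ shifts the value by $\lambda$ and changes none of the restrictions.
\end{proof}

\subsection{A Tree-Like Group}

Let $G$ be a group with generating set $E$, and write $G_\alpha$ for the subgroup generated by $\alpha\subseteq E$. In a tree whose edges are colored by $E$, the \emph{$\alpha$-component} of a vertex is the subtree reachable from it along edges with colors in $\alpha$. A \emph{tree for} $V\subseteq G$ is a finite such tree, containing $V$ among its vertices, in which for all $g,g'\in V$ and $\alpha,\beta\subseteq E$,
\begin{equation}\label{eq:tree}
 gG_\alpha\cap g'G_\beta\ne\emptyset\iff\text{the $\alpha$-component of $g$ meets the $\beta$-component of $g'$.}
\end{equation}

\begin{lemma}\label{lem:tree}
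For every finite set $E$ and every $N$ there is a finite group $G$, containing $E$ as a generating set, in which every nonempty set of at most $N$ elements has a tree.
\end{lemma}

Appendix~\ref{app:tree} derives this from Otto's theorem. A \emph{bundle} is a set of names that can be assigned simultaneously to slots of some possible old list. A bundle has at most one name per slot. By (S2), at most one of its names in each track rejects any given $h$.

Apply Lemma~\ref{lem:tree} with $N:=n+2^n$ and $E:=\{\text{bundles}\}\times[q]$. Every edge of a tree then carries a bundle. For a name $e$, let $G_e$ be generated by the pairs $(B,i)$ with $e\in B$, and define $e$-components accordingly.

\subsection{The New Tests}\label{sec:tests}

The new concepts are the pairs $(h,z)\in\cH\times G$. To draw a new list, draw an old list, then its names, displays and seals, and finally an independent uniform element $a\in G$. When $z\ne a$, call a name $f$ a \emph{candidate} for $(h,z)$ if $f$ rejects $h$ and $a\in zG_f$. The tests are as follows.

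\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \emph{An old private slot with assigned name $e$} shows $e$ and the coset $aG_e$. It rejects $(h,z)$ if $z\in aG_e$ and $e$ rejects $h$.
\item \emph{The default of $A_j$} shows $a$. It rejects if $z\ne a$ and there is no private candidate.
\item \emph{A slot in panel $i\in\{1,2,3\}$ of $A_j$} shows $a$ and the display $D_i$ of every $t$ for which it is a judge of $(j,t)$. It rejects if $z\ne a$ and one of these displays contains a candidate.
\item \emph{A public slot $y$ with assigned name $e$} shows $e$, the coset $aG_e$ and its own seal. If $z\in aG_e$, it rejects exactly when $e$ rejects $h$. Suppose $z\notin aG_e$. Call a name $f$ \emph{visible} from $y$ if $f$ rejects $h$ and $zG_f$ meets $aG_e$. Say that $y$ is \emph{summoned} if it is on the committee of $(j,\star)$, or on the committee of $(j,t)$ where $t$ is the slot of a visible private name. The test rejects if $y$ is summoned and no visible name of its track passes its seal.
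\end{itemize}
Each rule uses only the data that its test shows. Note that when $z\notin aG_e$, every candidate is visible from $y$. When $z=a$, the rules give
\begin{equation}\label{eq:same}
 R_{\text{new list}}(h,a)=R_{\text{old list}}(h).
\end{equation}
This proves (S1), and also (S2) for $z=a$. The next claim covers the remaining concepts.

\begin{claim}[The First Bundle]\label{clm:first}
Let $z\ne a$, take a tree for any set containing both, and let $B$ be the bundle on the first edge of the path from $z$ to $a$. Then every candidate and every visible name lies in $B$. Consequently $(h,z)$ is rejected at most once in each track.

Define the case of $(h,z)$ to be $(j,t)$ if there is a private candidate in slot $t$, and $(j,\star)$ if there is none. Then $(h,z)$ is rejected at a fallback slot of its case.
\end{claim}

\begin{proof}
If $f$ is a candidate, the $f$-component of $z$ contains $a$ by~\eqref{eq:tree}, and so contains the first edge. Suppose that $f$ is visible from a slot with name $e$. The $e$-component of $a$ avoids $z$, so it lies beyond the first edge. The $f$-component of $z$ meets it, and again contains that edge. In both situations $f\in B$. Hence each track has at most one name that is a candidate or is visible from some slot.

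Consider the private track. If there is no candidate, only the default rejects. If the candidate is the assigned name of its slot $t$, only $t$ rejects. Otherwise it lies in exactly one display of $t$, and only the corresponding judge of $(j,t)$ rejects.

Consider a public track. At most one of its slots is summoned, since at most one private name is visible and the committee of $(j,\star)$ uses separate tracks. Any other rejection comes from a slot whose assigned name is the candidate of the track, and there is at most one such slot. If there is one, its name is visible from the summoned slot and passes the seal. The summoned slot then does not reject.
\end{proof}

\subsection{Guessing: Proof of Item (1)}\label{sec:guess}

Fix a closed set $T$ and a rule that outputs $(h,z)$ after seeing the new tests in $T$.

\paragraph{Guesses with $z=a$.}
These tests can be approximately simulated from the old tests in $T$. Run the construction with the value $0$ in every old slot outside $T$, and keep only the data shown in $T$. Since $T$ is closed, it shows at most one display of each old private slot outside $T$. A public slot outside $T$ affects the data only through seals. By Claims~\ref{clm:display} and~\ref{clm:seal}, the simulated and true data are within $m/q$ in total variation, conditionally on the old list. By~\eqref{eq:same}, the probability that $z=a$ and $(h,z)$ evades $T$ is therefore at most $\gamma(T)+m/q$.

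If $T\cap A_j=\emptyset$, we have a better bound. Condition on everything except $a$. The names assigned in $T$ form a bundle $B$. The data shown in $T$ do not change when $a$ is multiplied on the right by an element of the subgroup generated by $\{B\}\times[q]$. This subgroup has at least $q$ elements, so $\Pr[z=a]\le1/q$.

\paragraph{Guesses with $z\ne a$.}
Say that a public slot $y\in P_i\setminus T$ \emph{fails} if $z\ne a$, the slot $y$ is on the committee of the case of $(h,z)$, and no test in $P_i$ rejects $(h,z)$. We show that $y$ fails with probability at most $2/q$.

Let $Q:=\prod_{x\in T\cap P_i}(X_x-\theta_x)$. This polynomial is nonzero, and it has value $0$ because $y\notin T$. Adding a scalar multiple of $Q$ to $\pi_y$ changes nothing that is shown in $T$. Condition on all the randomness, including that of the rule, except for $\theta_y$ and the location of $\pi_y$ on the line $\pi_y+\F Q$. This fixes $h$, $z$ and $a$. The two remaining quantities are independent, and each is uniform over $|\F|$ possibilities.

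Suppose that $z\ne a$ and that $y$ is on the relevant committee. Fix a tree for $\{z,a\}$. The bundle on the \emph{last} edge of the path from $z$ to $a$ has at most one name of slot $y$. So with probability at least $1-1/q$ it does not contain the assigned name $e$ of $y$. In that event, every path from $z$ to the $e$-component of $a$ passes through $a$. By~\eqref{eq:tree}, we have $z\notin aG_e$, and the names visible from $y$ are exactly the candidates. In particular, $y$ is summoned. There are now three possibilities.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item Track $P_i$ has no candidate. Then $y$ rejects.
\item Its candidate is an assigned name. Then the slot of that name rejects.
\item Its candidate is not assigned. Then it passes the seal of $y$ for at most one value of $\theta_y$, and for all other values $y$ rejects.
\end{itemize}
This proves the bound $2/q$, so with probability at least $1-2m/q$ no slot fails.

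Assume that $z\ne a$ and no slot fails. If $T$ captures the case of $(h,z)$, then Claim~\ref{clm:first} gives a rejection in $F(T)$. Otherwise at least $w/2$ committee members lie outside $T$, and each accounts for a rejection in a different public track. Either way $(h,z)$ does not evade $T$. Adding the bounds for $z=a$ and $z\ne a$ proves item~(1). \qed

\subsection{Counting: Proof of Item (2)}\label{sec:count}

We first bound the number of ways in which a component can meet a family of subtrees.

\begin{claim}\label{clm:subtrees}
In a tree colored by $E$, let $Y_1,\dots,Y_r$ be subtrees, any two of which are equal or share at most one vertex. As $Z$ ranges over single vertices and over $f$-components for all names $f$, the set $\{s:Z\cap Y_s\ne\emptyset\}$ takes $O(mr^2)$ values.
\end{claim}

\begin{proof}
If $Z$ meets two disjoint members of the family, it contains the first edge of the path joining them. That edge carries at most $m$ names, and the edge and the name determine $Z$. This gives at most $mr^2$ values. Otherwise the members met by $Z$ intersect pairwise, and by the Helly property of subtrees they share a vertex $v$ of $Z$. If two of them are distinct, that pair determines $v$, and the set is $\{s:v\in Y_s\}$. This gives at most $r^2$ values. In the remaining situation the set is empty or is $\{s:Y_s=Y_{s_0}\}$ for some $s_0$.
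\end{proof}

Fix new lists $L_1,\dots,L_r$, where $3\le r\le n$, with hidden elements $a_1,\dots,a_r$. Fix also a set of at most $2^n$ new concepts. Let $\cT$ be a tree for the $a_s$ together with the second coordinates of these concepts, and let $\cT_0$ be its smallest subtree containing every $a_s$.

Mark the vertices of $\cT_0$ that equal some $a_s$ or have degree at least three in $\cT_0$. There are at most $2r$ of them. For a marked vertex $v$, let $r_v$ be its degree in $\cT_0$ plus $|\{s:a_s=v\}|$, so that $r_v\ge2$. Unmarked vertices of $\cT_0$ have degree two. Summing degrees gives
\begin{equation}\label{eq:sum}
 \sum_{v\text{ marked}}(r_v-2)=r-2 .
\end{equation}

\paragraph{Concepts at marked vertices.}
Fix a marked $z$. If $a_s=z$, then by~\eqref{eq:same} the set $R_{L_s}(h,z)$ is the rejection set of $h$ on one old list. If $a_s\ne z$, then by Claim~\ref{clm:first} it depends on $h$ only through which names reject $h$ in the bundle on the first edge toward $a_s$. That information is determined by the rejection set of $h$ on any old list to which the bundle can be assigned. We thus need one old list for each $s$ with $a_s=z$, and one for each edge of $\cT_0$ at $z$. So the concepts with this $z$ have at most $\Pi(r_z)$ patterns.

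By (S2), $\Pi(2)\le(m+1)^{4w+2}$. By~\eqref{eq:sum}, every $r_z$ is at most $n$, and all marked vertices together contribute at most
\[
 D(r-2)+2r(m+1)^{4w+2}
\]
patterns.

\paragraph{Concepts at other vertices.}
If $z$ is unmarked, the paths from $z$ to the $a_s$ begin with at most two different edges. This splits $[r]$ into at most two parts. The split is trivial when $z\notin\cT_0$, and otherwise depends only on the segment between marked vertices that contains $z$. So there are at most $2r$ possible splits. We count the patterns on one part.

Let $f_i$ be the name of track $i$ in the common first bundle that rejects $h$, if there is one. There are at most $(m+1)^{2w+1}$ choices for which $f_i$ exist and for their slots. Fix these. For each $i\ge1$ this determines the only slot $y_i\in P_i$, if any, that can be summoned. Let $e_{i,s}$ be its assigned name in $L_s$. By the rules of Section~\ref{sec:tests}, the pattern on this part is determined by the following $O(w)$ subsets of $[r]$, omitting those that involve an undefined object.
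\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=2pt]
\item For each $i\ge0$, the set of $s$ with $a_s\in zG_{f_i}$. By~\eqref{eq:tree} and Claim~\ref{clm:subtrees} with $Y_s=\{a_s\}$, it has $O(mr^2)$ possible values.
\item For each $i\ge1$, the three sets of $s$ for which $a_sG_{e_{i,s}}$ meets $\{z\}$, $zG_{f_0}$ and $zG_{f_i}$, respectively. Let $Y_s$ be the $e_{i,s}$-component of $a_s$. Components of the same name are equal or disjoint, and components of different names of one slot share no edge. So Claim~\ref{clm:subtrees} gives $O(mr^2)$ values for each set.
\item For each $i\ge0$, the set of $s$ for which $f_i$ is assigned in $L_s$. It has at most $r+1$ values.
\item For each $i\ge1$, the set of $s$ for which $f_i$ passes the seal of $y_i$ in $L_s$. If it contains two lists with different keys, they determine $f_i$ by Claim~\ref{clm:seal}. Otherwise it is empty, or consists of all lists that share one key and one restriction for the slot of $f_i$. It has $O(r^2)$ values.
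\item The set of $s$ for which $f_0$ is outside the display $D_3$ of its slot in $L_s$. If this set contains $s_0$, then $f_0=e_p(u^{s_0},v^{s_0})$ for some $p$, where $(u^s,v^s)$ is the pair drawn in $L_s$. For each $s$, the positions $p$ with $e_p(u^s,v^s)=e_p(u^{s_0},v^{s_0})$ form an interval. So the set has $O(r^2)$ values.
\item The set of $s$ for which the name assigned in $L_s$ to the slot of $f_0$ has a larger position than $f_0$. It has at most $r+1$ values. Together with (c) and (e), it determines which display contains $f_0$.
\end{enumerate}
Multiplying over the sets, the two parts and the splits, the concepts at unmarked vertices have $(nm)^{O(w)}$ patterns. Hence $\Pi'(r)\le D(r-2)+(nm)^{O(w)}$. This proves item~(2) and completes the proof of Lemma~\ref{lem:round}. \qed

\section{Conclusion}

Reducing the dissent of a reconstructed vote to $\eps$ costs about $1/\eps$ examples. The method of Cai et al.\ attains this rate, and no encoding does better in the worst case. Two questions remain. One is the power of $d$ in $k^*(d,\eps)$, which lies between one and two. The other is whether the same lower bound holds when~\eqref{eq:vote} is required only on average over the sample. Our proof needs the pointwise condition, because the fallback slots depend on which examples were kept.

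\section*{AI Disclosure}

The results and text of this paper were produced by an AI system. The proofs have not been checked by a human referee or a proof assistant.

\begin{thebibliography}{99}\small
\bibitem{Cai26} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang and M.~K.~Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
\bibitem{Che26} A.~Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.
\bibitem{FW95} S.~Floyd and M.~K.~Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning} 21, 1995.
\bibitem{Gav74} F.~Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. \emph{J.\ Combin.\ Theory Ser.\ B} 16, 1974.
\bibitem{HS26a} S.~Hanneke and A.~Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.
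\bibitem{HS26b} S.~Hanneke and A.~Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.
\bibitem{LW86} N.~Littlestone and M.~K.~Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{MY16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J.\ ACM} 63(3), 2016.
\bibitem{Ott12} M.~Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{J.\ ACM} 59(1), 2012.
\bibitem{RB89} T.~Rabin and M.~Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. \emph{STOC}, 1989.
\bibitem{SFBL98} R.~E.~Schapire, Y.~Freund, P.~Bartlett and W.~S.~Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann.\ Statist.} 26(5), 1998.
\bibitem{ZRL26} J.~Zhou, H.~Rong and C.~Lin. Length-sensitive sample compression for finite VC classes. arXiv:2612.25653, 2026.
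\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:tree}

Lemma~\ref{lem:tree} follows from two published results.

\begin{fact}[Finite Acyclic Groups~\cite{Ott12}]\label{fact:otto}
For every finite set $E$ and every $N'$ there is a finite group $G$, generated by $E$ as a set of distinct involutions, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em,itemsep=1pt]
\item $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$ for all $\alpha,\beta\subseteq E$.
\item $G$ has no \emph{coset cycle} of length $r$ with $3\le r\le N'$. A coset cycle is a cyclic sequence $(g_i,\alpha_i)_{i\in\mathbb Z_r}$ with $g_{i+1}\in g_iG_{\alpha_i}$ and $g_iG_{\alpha_{i-1}\cap\alpha_i}\cap g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}=\emptyset$ for all $i$.
\end{enumerate}
\end{fact}

\begin{fact}[Clique Trees~\cite{Gav74}]\label{fact:clique}
If a finite graph has no induced cycle of length at least four, then its maximal cliques are the nodes of a tree in which the cliques containing any given vertex form a subtree.
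\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Take $G$ from Fact~\ref{fact:otto} with $N':=3N2^{|E|}$. Below, a coset means a left coset of some $G_\alpha$. Consider a cyclic sequence of between $3$ and $N'$ cosets $C_i$ in which consecutive ones meet, and choose $g_i\in C_{i-1}\cap C_i$. This is not a coset cycle, so some three consecutive cosets share an element.

In particular, any three pairwise intersecting cosets share an element. By (a), a nonempty intersection of two cosets is a coset. Replacing two cosets by their intersection and using induction, every finite pairwise intersecting family of cosets shares an element.

Given $V$, form the intersection graph of the cosets $gG_\alpha$ with $g\in V$ and $\alpha\subseteq E$. By the first paragraph it has no induced cycle of length at least four. Take the tree of Fact~\ref{fact:clique}, and label each node by an element common to its cosets. For $g\in V$, the coset $\{g\}$ lies in exactly one maximal clique, namely the family of all cosets of the graph that contain $g$. Identify $g$ with this node, whose label is $g$.

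Let adjacent nodes have labels $x$ and $x'$. Let $\alpha^*$ be the intersection of all $\alpha$ for which $x^{-1}x'\in G_\alpha$. By (a), $x^{-1}x'\in G_{\alpha^*}$. Also $x\ne x'$, because the cliques are distinct and maximal. Replace the edge by a path that spells $x^{-1}x'$ in the generators $\alpha^*$, and label its vertices by the successive products.

It remains to check~\eqref{eq:tree}. Every vertex in the $\alpha$-component of $g$ has its label in $gG_\alpha$, which gives one direction. Conversely, the nodes containing $gG_\alpha$ form a subtree of the clique tree that includes $g$. Each edge of this subtree was replaced by a path with colors in $\alpha$. So all these nodes lie in the $\alpha$-component of $g$. Two intersecting cosets belong to a common node, and hence their components meet.
\end{proof}

\section{The Upper Bound for Small Error}\label{app:upper}

We verify~\eqref{eq:upper} for $0<\eps<1/2$. The argument is that of~\cite{Cai26} with different parameters.

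Let $\cC$ be finite and linearly ordered, with VC dimension at most $d$, and fix a realizable sample. For a set $W$ of sample points, $\Pool(W)$ consists of the first concept realizing each labeling in $\cC|_W$. For a distribution $\mu$ on $\cC$, let $H_W(\mu)$ be the entropy of the labeling that it induces on $W$. By Sauer's lemma, $H_W(\mu)\le d\log(|W|+1)$.

\begin{fact}[{\cite[Lemma~3.1]{Cai26}}]\label{fact:cai}
Suppose that $\mu$ has error at most $\theta$ at every sample point, $\delta>0$, and $\theta+\delta\le1/16$. For every $W$ there are a set $W'\supseteq W$ of sample points and a distribution $\mu'$ with pointwise error at most $\theta+\delta$ such that either
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.2em,itemsep=1pt]
\item $|W'\setminus W|=O\bigl(\frac d\delta\log\frac1\delta\bigr)$ and $\mu'(\Pool(W'))\ge1/4$; or
\item $|W'\setminus W|\le\lceil2/\delta\rceil$ and $H_{W'}(\mu')>H_W(\mu)+1/128$.
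\end{enumerate}
\end{fact}

Put $R:=\lceil Cd\log(d/\eps)\rceil$ and $\delta:=\eps/(16R)$. Iterate Fact~\ref{fact:cai}, starting from $W=\emptyset$ and a point mass on a consistent concept. If the second outcome occurred $R$ times, we would have $R/128<d\log(R\lceil2/\delta\rceil+1)$, which is false for a large absolute constant $C$. So the first outcome occurs within $R$ steps, and at that time $|W|=O(d^2\log^2(d/\eps)/\eps)$.

Conditioning on $\Pool(W)$ gives a vote of error at most $\eps/4$. The compressor keeps $W$. Its side information specifies the at most $(|W|+1)^d$ weights to within $\eps/2$ in total variation. For an infinite class, use a well-ordering as in~\cite[Remark~A.3]{Cai26}.

\end{document}
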